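# Limits of the Gain from Dependence in Copula-based Semiparametric Regression for Bivariate Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In genetic studies of bilateral diseases, modeling the two eyes jointly can estimate a genotype effect more precisely than a marginal analysis. We study how large this gain can become in the copula transformation model of Sun and Ding (2019). Suppose both eyes are examined at the same, boundedly many random visits, whose times have bounded univariate and pairwise densities. Suppose also that the unknown baseline has Hölder smoothness $q\ge1$ and a derivative bounded away from zero. We prove that no copula, even a known one that changes with the sample size, allows estimation or testing of the effect at a minimax rate faster than $\rho_n=n^{-(2q+1)/(2q+2)}$.

This exponent is attained when genotype is the only covariate and the density of the first visit is bounded below near time zero. Every shared-frailty copula can then be approximated uniformly by a fixed shared-frailty copula under which the effect is estimable at the rate $\rho_nn^{o(1)}$. For a Lipschitz baseline this is $n^{-3/4+o(1)}$. For suitable frailty copulas depending on $n$, local alternatives of exact order $\rho_n$ are detectable. In contrast, the root-$n$ rate cannot be improved anywhere in the two-parameter family of Sun and Ding. If the eyes have separate visits with a bounded joint density, no copula improves on $(n\log n)^{-1/2}$.

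*Keywords:* Bivariate; Copula; Frailty; Interval-censored; Minimax lower bound; Semiparametric.

## 1. Introduction

A patient with a bilateral disease contributes two event times but only one genotype. The two eyes are usually assessed together, so both times are interval-censored by the same visits. One reason to model the pair jointly is that the pattern of agreement between the eyes carries information about the genotype effect.

Our motivation is the study of age-related macular degeneration by Sun and Ding (2019). They joined semiparametric transformation margins by a two-parameter Archimedean copula, and established root-$n$ normality and efficiency of a sieve estimator. In their proportional hazards simulation, the joint model lowered the standard error of the genetic effect from 0.072 to 0.061. In their data it lowered the leading $p$-value from $1.6\times10^{-10}$ to $1.5\times10^{-14}$. They also observed that their algorithm accepts any Archimedean copula. It is natural to ask how much precision a different dependence structure could deliver.

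Existing regression theory for interval-censored transformation models is on the root-$n$ scale. This holds for a single event time (Huang, 1996; Zeng, Mao and Lin, 2016) and for frailty models (Zhou, Hu and Sun, 2017; Zeng, Gao and Lin, 2017). It also holds for copula models (Wang, Sun and Tong, 2008; Hu, Zhou and Sun, 2017). In these results, dependence affects only the asymptotic variance.

For uncensored data, reductions in variance due to the copula were studied by Joe (2005), Chen, Fan and Tsyrennikov (2006) and Medovikov, Panchenko and Prokhorov (2024). The closest precedent for a change of rate is Einmahl and van den Akker (2011). They constructed a non-smooth copula which, when known, lets the marginal distributions be estimated from exact observations at the rate $\log n/n$. Fast rates also occur in semiparametric shift estimation with irregular signals (Castillo and Cator, 2011). Our exponent is the one known for linear functionals of a Hölder support boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). From that literature we borrow block perturbations and the idea of localizing before estimating linearly. Its lower bounds do not apply here, because the copula is arbitrary and all genotype groups share one baseline, so a change of baseline does not change the genotype effect.

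We show that dependence can improve the rate by a power of $n$, and we find the largest possible power. Let $q\ge1$ be the smoothness of the baseline, and put

$$\rho_n=n^{-(2q+1)/(2q+2)}.$$

For boundedly many common visits with bounded univariate and pairwise densities, $\rho_n$ is a minimax lower bound under every copula. If genotype is the only covariate and the first visit has density bounded below near zero, fixed frailty copulas attain it up to a factor $n^{o(1)}$. These copulas have smooth positive densities and can be arbitrarily close to any member of the two-parameter family. The estimator uses only the status of the eyes at the first visit. To our knowledge, this is the first bound on the gain from dependence in this model that holds for all copulas, and the first example in it with a rate faster than root-$n$.

Section 2 sets up the model. Section 3 gives the construction, the estimator, the lower bound and a test. Section 4 identifies two settings with no polynomial gain, and Section 5 discusses the scope of the results. Regularity conditions and proofs are in the Supplementary Materials below.

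## 2. Notation and Likelihood

### 2.1 Copula model for the two event times

We observe $n$ independent subjects. Each has a genotype $Z\in\{0,1,2\}$ and event times $T_1,T_2$ with

$$\mathrm{pr}(T_1>t_1,T_2>t_2\mid Z)=C\{S(t_1\mid Z),S(t_2\mid Z)\}.$$

We call $C$ a *frailty copula* if $C\{\psi(y_1),\psi(y_2)\}=\psi(y_1+y_2)$, where the generator $\psi$ is the Laplace transform of a random variable in $(0,\infty)$. Such a copula is Archimedean and has a smooth positive density on $(0,1)^2$. The family $C_{\alpha,\kappa}$ used by Sun and Ding has $\psi(y)=(1+y^\alpha)^{-\kappa}$, with $0<\alpha\le1$ and $\kappa>0$. Taking $\alpha=1$ gives the Clayton copula.

### 2.2 Transformation model for the margins

The margins follow

$$S(t\mid z)=\exp[-G\{e^{\beta z}\Lambda(t)\}],$$

with $G$ known and smooth. Proportional hazards and proportional odds are included. Follow-up ends at time 1.

For $q\ge1$, let $\|f\|_q$ be the Hölder norm on $[0,1]$. It is the sum of the supremum norms of the derivatives of order less than $q$ and the Hölder seminorm of order $q$. Thus $q=1$ means Lipschitz. For a fixed $M>2$, the parameter space is $|\beta|\le M$ and

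$$\Lambda\in\mathcal L(q,M)=\{\Lambda:\ \Lambda(0)=0,\ \Lambda'\ge1/M,\ \|\Lambda\|_q\le M\}.$$

### 2.3 Joint likelihood under common visits

Visits are scheduled at random times $V_1<\dots<V_K$, independently of $(T_1,T_2,Z)$, and those after time 1 are cancelled. We observe $Z$, the visit times and the status of both eyes at each visit. If $T_j$ is found to lie in $(L_j,R_j]$, the subject's likelihood is the $C$-measure of the rectangle

$$\prod_{j=1}^2\big[S(R_j\mid Z),\,S(L_j\mid Z)\big).$$

Conditions 1–4 in Appendix A make the assumptions precise. The visit scheme with exponential gaps simulated by Sun and Ding satisfies them.

Put $p_z(t)=1-S(t\mid z)$. At a visit at time $t$, exactly one eye has progressed with probability $D_C\{p_z(t)\}$, where

$$D_C(p)=2\{1-p-C(1-p,1-p)\}.$$

We call $D_C$ the *discordance function*. It is 2-Lipschitz for every copula.

## 3. Estimation and Inference

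### 3.1 Copulas with oscillating discordance

The following heuristic explains the exponent. Suppose $D_C$ is a sawtooth with teeth of width and height $h$. Discordant pairs are then rare, but each locates $p_z(t)$ to within about $h$, so the information per subject is of order $1/h$. To use it, we must know in which tooth $p_z(t)$ lies. The baseline can drift by $h$ over a time $h^{1/q}$, so we need $nh^{1+1/q}\gtrsim1$. The smallest such $h$ gives the error $(h/n)^{1/2}\asymp\rho_n$.

A fixed copula needs teeth of all sizes. For $j\ge3$ let

$$a_j=\exp\{-(\log j)^{1/2}\},\qquad h_j=a_j-a_{j+1},\qquad \kappa_j=(\log j)^{-3},\qquad s_j=2(1-2^{-\kappa_j}).$$

*Tooth* $j$ is the interval $[a_{j+1},a_j]$, and its point $p=a_j-wh_j$ has *position* $w\in[0,1]$. Define

$$D^*(a_j-wh_j)=2h_j\{w-C_{1,\kappa_j}(w,w)\},$$

and $D^*=0$ outside $(0,a_3]$. On most of tooth $j$, the function $D^*(p)$ is almost exactly $s_j(a_j-p)$. For $j_0\ge3$ let

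$$\mathcal C(j_0)=\{C:\ |D_C-D^*|\le h_j^3\text{ on tooth }j\text{ for all }j\ge j_0\}.$$

This class restricts only the diagonal of $C$ near one corner. The width of the teeth near $p$ is described by the increasing function

$$h(p)=e^{-x^2-x}/(2x),\qquad x=\log(1/p).$$

### 3.2 Estimation procedure

Choose $M_1\ge1$ so that every possible $p_z$ lies in $\mathcal P=\{f\in\mathcal L(q,M_1):f\le1\}$. Put $\eta=1/(40M_1^2)$ and $h_*=n^{-q/(q+1)}(\log n)^6$, and define $t_n$ by $h(t_n/M_1)=h_*$. The function $g(p)=\log G^{-1}\{-\log(1-p)\}$ satisfies

$$g\{p_z(t)\}=g\{p_0(t)\}+\beta z.$$

Let $\mathcal B$ consist of the sets

$$\{t\in J:\ D^*(P_1(t))-D^*(P_2(t))>y\},$$

where $J\subset[0,1]$ is a closed interval and $P_1,P_2$ are polynomials of degree less than $q$. The endpoints, the coefficients and $y$ range over the grid $n^{-2}\mathbb Z\cap[-n,n]$. This family has polynomial size and contains all grid intervals.

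For subject $i$, let $v_i$ be the first visit time. Let $X_i$ indicate that eye 1 has progressed by $v_i$, and let $Y_i$ indicate that exactly one eye has. Split the sample in half and proceed as follows.

1. **Locate the teeth.** Fix $z\in\{0,1\}$, and let $\sum_B$ run over first-half subjects with $Z_i=z$ and $v_i\in B$. Call $(f,\tilde C)\in\mathcal P\times\mathcal C(j_0)$ *feasible* if, for every $B\in\mathcal B$,
$$\Big|\big(\textstyle\sum_BX_i\big)^{1/2}-\big\{\sum_Bf(v_i)\big\}^{1/2}\Big|\le2\log n,$$
and the same holds with $Y_i$ and $D_{\tilde C}\circ f$ in place of $X_i$ and $f$. Let $\hat p_z$ be the function in the first feasible pair of a fixed countable, uniformly dense subset.

2. **Compare the genotypes.**

   (a) Let $\mathcal T$ be the set of $t\in[t_n,2t_n]$ at which both $\hat p_0(t)$ and $\hat p_1(t)$ have position in $[2\eta,1-2\eta]$.

   (b) For a second-half subject with $v_i\in\mathcal T$ and $Z_i=z\in\{0,1\}$, let $j$ be the tooth containing $\hat p_z(v_i)$, and put
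$$Q_i=g\{\hat p_z(v_i)\}-g\{\hat p_0(v_i)\}+g'\{\hat p_z(v_i)\}\{a_j-Y_i/s_j-\hat p_z(v_i)\}.$$

   (c) Let $\hat\beta_n$ be the average of $Q_i$ for $z=1$ minus its average for $z=0$, truncated to $[-M,M]$.

If a step cannot be carried out, set $\hat\beta_n=0$.

### 3.3 Asymptotic properties

The first theorem limits what any copula can achieve.

**Theorem 1** (Lower bound for all copulas). *Assume Conditions 1–3. Fix $\epsilon>0$, $|\beta_0|<M$ and $\Lambda_0\in\mathcal L(q,M_0)$ with $M_0<M$. Let $\mathcal N=\{\Lambda\in\mathcal L(q,M):\|\Lambda-\Lambda_0\|_q\le\epsilon\}$. There are $c>0$ and $n_0$ such that*

$$\sup_{\Lambda\in\mathcal N}E_{\beta_0,\Lambda,C}\,\varphi+\sup_{\Lambda\in\mathcal N}E_{\beta_1,\Lambda,C}(1-\varphi)\ge1-\epsilon$$

*for every $n\ge n_0$, every copula $C$, every test $\varphi$ and every $|\beta_1-\beta_0|\le c\rho_n$. Consequently,*

$$\liminf_{n\to\infty}\ \rho_n^{-1}\inf_C\,\inf_{\tilde\beta}\,\sup_{\beta,\Lambda}E_{\beta,\Lambda,C}|\tilde\beta-\beta|>0.$$

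The copula in Theorem 1 may be singular, known to the statistician and chosen anew for each $n$. The second theorem shows that the exponent is attained by copulas depending on neither $n$ nor $q$.

**Theorem 2** (Estimation faster than root-$n$). *Let $j_0\ge3$.*

*(i) For every frailty copula $C_0$, the class $\mathcal C(j_0)$ contains a frailty copula $C$ with $\|C-C_0\|_\infty\le3a_{j_0}$.*

*(ii) Assume Conditions 1, 2 and 4. For each $q\ge1$ there is a constant $A$ such that, for all large $n$,*

$$\sup_{C\in\mathcal C(j_0)}\ \sup_{\beta,\Lambda}E_{\beta,\Lambda,C}|\hat\beta_n-\beta|\le\rho_n\exp\{A(\log n)^{1/2}\}.$$

The bound is uniform in $\beta$ and $\Lambda$, and $C$ need not be known within $\mathcal C(j_0)$. Since $a_{j_0}\to0$, such copulas lie arbitrarily close to every $C_{\alpha,\kappa}$. In particular, their Kendall's $\tau$ can be arbitrarily close to the value 0.40 estimated by Sun and Ding.

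### 3.4 Testing for a genotype effect

For local alternatives to $\beta=0$, the factor $n^{o(1)}$ can be removed if the copula may depend on $n$. The test, given in Appendix D, estimates where discordance rises and falls with time. It then checks whether this pattern is shifted between the genotypes.

**Theorem 3** (Exact order for testing). *Assume Conditions 1, 2 and 4. There are frailty copulas $C_n$ with the following property. For every $\epsilon>0$ there are a constant $A$ and tests $\varphi_n$ such that, for all large $n$ and all $\Lambda\in\mathcal L(q,M)$,*

$$E_{0,\Lambda,C_n}\varphi_n\le\epsilon,\qquad E_{\beta,\Lambda,C_n}\varphi_n\ge1-\epsilon\quad\text{whenever }A\rho_n\le|\beta|\le\rho_n\log n.$$

Hence, under Conditions 1–4, the order $\rho_n$ in the testing bound of Theorem 1 cannot be increased.

## 4. Two Settings without a Polynomial Gain

The fast rate requires leaving the two-parameter family, and it disappears under separate visits with a bounded joint density. Let $H$ be the Hellinger distance between the laws of one subject's data at $\beta_0$ and $\beta_1$, with $\Lambda$ and $C$ held fixed. Put $\Delta=|\beta_1-\beta_0|\le1/2$.

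**Proposition 1.** *Assume Conditions 1 and 2.*

*(a) If $C=C_{\alpha,\kappa}$, then $H^2\le A\Delta^2$, where $A$ depends on neither $(\alpha,\kappa)$ nor the visit distribution.*

*(b) Suppose each eye has its own $K$ visits, and the $2K$ times have a bounded joint density on $[0,1]^{2K}$. Then $H^2\le A\Delta^2\log(1/\Delta)$, where $A$ does not depend on $C$.*

Even with $\Lambda$ and $C$ known, differences of size $o(n^{-1/2})$ are therefore undetectable in case (a). This includes sequences along which Kendall's $\tau$ tends to one. In case (b), differences of size $o\{(n\log n)^{-1/2}\}$ are undetectable.

## 5. Conclusion and Discussion

The root-$n$ rate of Sun and Ding cannot be improved within their copula family. It is not, however, a limit of the regression model or of Archimedean dependence. Under Conditions 1–4, the best exponent over all copulas is $(2q+1)/(2q+2)$, and frailty copulas already reach it. This exponent increases from $3/4$ towards 1 as the baseline becomes smoother.

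Our examples are extremal constructions, and we do not propose them as models for eye disease. The estimator is not designed for computation. The fixed copulas exploit visits close to time zero, and our upper bounds treat genotype as the only covariate. The lower bound extends to further covariates (Appendix B). For estimation, a factor $\exp\{A(\log n)^{1/2}\}$ remains between Theorems 1 and 2, and we have not determined how much of it is necessary.

## Supplementary Materials

### Appendix A. Regularity conditions

**Condition 1.** $G$ is infinitely differentiable on $[0,\infty)$, with $G(0)=0$, $G'>0$ and $G(\infty)=\infty$.

**Condition 2.** The values $Z=0$ and $Z=1$ have positive probability. The number $K$ is fixed, and the visit times are independent of $(T_1,T_2,Z)$.

**Condition 3.** Each $V_k$ and each pair $(V_k,V_l)$, $k\ne l$, has a bounded density.

**Condition 4.** $V_1$ has a bounded density that is bounded away from zero on $(0,t_1]$, for some $t_1\in(0,1]$.

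Below, $A$ and $c$ are positive constants that may change from line to line. They never depend on $n$ or on the copula. We write $|B|$ for Lebesgue measure and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ bounds total variation and that $H^2$ is subadditive over products.

### Appendix B. Proof of Theorem 1

The key fact is that averaging over a common shift turns Lipschitz probabilities into a function with bounded second derivative.

**Lemma 1.** *Let $f_1,\dots,f_N:\mathbb R\to[0,1]$ be 1-Lipschitz, let $|z_i|\le2$, and put $\omega(x)=(1-|x|)_+$. Then*

$$F(b)=\int\omega(x)\prod_{i=1}^Nf_i(x+bz_i)\,dx$$

*satisfies $|F(b)^{1/2}-F(0)^{1/2}|\le2N|b|$.*

*Proof.* By mollification we may assume the $f_i$ are smooth. The terms of $F''$ containing $f_i'f_j'$, $i\ne j$, total at most $4N(N-1)$ in absolute value. For the remaining terms, integration by parts in $x$ gives

$$\Big|\int\omega f_i''\prod_{j\ne i}f_j\Big|=\Big|\int f_i'\Big(\omega\prod_{j\ne i}f_j\Big)'\Big|\le2+(N-1).$$

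Hence $|F''|\le8N^2$. Now $0\le F(b+y)\le F(b)+yF'(b)+4N^2y^2$ for every real $y$. It follows that $(F')^2\le16N^2F$, which is the inequality of Glaeser (1963). Integrating proves the lemma. ∎

**Step 1: the prior.** Let $m=\lceil n^{1/(q+1)}\rceil$ and $\ell=\zeta m^{-q}$, with $\zeta\in(0,1)$ to be chosen. Then $n\ell\le m$ and $n\ell^2\le\zeta^2$.

Let $I_a=((a-1)/m,a/m]$ for $a=1,\dots,m$, and let $I_a^+$ be its enlargement by $1/(3m)$ on each side. Enlarged intervals with indices of equal parity are disjoint. Rescale one smooth bump to obtain functions $0\le\phi_a\le1$ that equal 1 on $I_a$ and vanish outside $I_a^+$. Draw $\xi_a$ independently from the density $\omega$, and put

$$\Lambda_\xi=\Lambda_0\exp\Big(\ell\sum_a\xi_a\phi_a\Big).$$

The Hölder norm is submultiplicative up to a constant, so $\|\Lambda_\xi-\Lambda_0\|_q\le A\ell m^q=A\zeta$. Thus $\Lambda_\xi\in\mathcal N$ for small $\zeta$. We compare the mixtures over $\xi$ at $\beta_0$ and at $\beta_1=\beta_0+\ell b$, where $|b|\le1$.

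**Step 2: reduction to few subjects.** Generate $(U_1,U_2)$ from $C$, and declare eye $j$ event-free at time $t$ when $U_j<S(t\mid Z)$. At a visit $V_k\le1$ the threshold is $u_k(x_k)$, where

$$u_k(x)=\exp[-G\{e^{\beta_0Z+\ell x}\Lambda_0(V_k)\}],\qquad x_k=\sum_a\xi_a\phi_a(V_k)+bZ\in[-4,4].$$

Redefine $u_k$ to be constant on each side of $[-4,4]$. It is then $A_0\ell$-Lipschitz for a constant $A_0$. Put $\delta=4A_0\ell$.

Call visit $k$ *critical* if $V_k\le1$ and $|U_j-u_k(0)|\le\delta$ for some $j$. Given $Z$ and the visits, this has probability at most $4\delta$. At a noncritical visit, the statuses do not depend on $(b,\xi)$.

Give each subject a label $k^*$. If there is a critical visit, $k^*$ is the index of the first one. Otherwise, independently of everything else, choose each $k$ with $V_k\le1$ with probability $\delta$, and choose $k^*=0$ with the remaining probability. For large $n$,

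$$\delta/2\le\mathrm{pr}(k^*=k\mid Z,V_1,\dots,V_K)\le5\delta\qquad(V_k\le1).\tag{B.1}$$

Modify the data by using the threshold $u_k(0)$ at every visit $k\ne k^*$. This changes a subject's data only if two visits are critical. The function $t\mapsto\exp[-G\{e^{\beta_0Z}\Lambda_0(t)\}]$ has slope at most $-c$. Hence, given $(U_1,U_2,Z)$, the critical times lie in a set of measure $A\ell$. By Condition 3, the modification changes the sample with probability at most $An\ell^2\le A\zeta^2$.

Now reveal all genotypes, visit times and labels. They are independent of $\xi$, and their law does not involve $b$. Conditionally on them, the modified data of a subject with $k^*=0$ are parameter-free. Any other subject has at most $4^K$ status patterns, whose probabilities depend on the parameters only through $x_{k^*}$. Since the $U_j$ are uniform, (B.1) shows that these probabilities are Lipschitz in $x_{k^*}$ with constant

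$$2A_0\ell/(\delta/2)=1.$$

Let $N_a$ count the subjects with $k^*\neq0$ and $V_{k^*}\in I_a^+$. It is binomial, with mean at most $An\delta/m\le A$. Therefore $E(4^{KN_a}N_a^2)\le A$.

**Step 3: changing the effect in two stages.** Consider three laws of the revealed variables and the modified data, each averaged over $\xi$. Under $\Pi_0$, the term $bZ$ is omitted from $x_{k^*}$ for all subjects. Under $\Pi_1$, it is included only when $V_{k^*}\in I_a$ with $a$ odd. Under $\Pi_2$, it is always included.

To compare $\Pi_0$ and $\Pi_1$, also reveal the $\xi_a$ with $a$ even. The subjects with $V_{k^*}\in I_a^+$, for odd $a$, then form conditionally independent blocks. All other subjects have the same conditional law under $\Pi_0$ and $\Pi_1$.

Within block $a$, each joint pattern has probabilities $F(0)$ and $F(b)$ of the form in Lemma 1, with integration variable $\xi_a$. For a subject in $I_a$ we have $\phi_a=1$ and take $z_i=Z_i$. For a subject in $I_a^+\setminus I_a$ we take $z_i=0$ and absorb the factor $\phi_a\le1$ into $f_i$. The revealed terms are also absorbed into $f_i$. Summing over patterns and blocks,

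$$H^2(\Pi_0,\Pi_1)\le\sum_aE\big(4^{KN_a}\,4N_a^2b^2\big)\le Amb^2.$$

Interchanging odd and even gives the same bound for $\Pi_1$ and $\Pi_2$. There, the shifts common to both laws are absorbed into the $f_i$.

The total variation distance between the two original mixtures is thus at most $A\zeta^2+Am^{1/2}|b|$. If $|\beta_1-\beta_0|\le c\rho_n$, then $m^{1/2}|b|\le Ac/\zeta$. Choosing first $\zeta$ and then $c$ makes the distance at most $\epsilon$, which proves the testing bound. The estimation bound follows by using the test that selects whichever of $\beta_0$ and $\beta_0+c\rho_n$ is nearer to $\tilde\beta$. ∎

*Remark.* The proof also covers eye-specific $G_j$ and $\Lambda_j$, and further bounded covariates independent of the visits, provided the genotype effect is common to both eyes. Multiply both baselines by the same factor, reveal the covariates and their coefficients, and use one threshold per eye.

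### Appendix C. Proof of Theorem 2

#### C.1 Construction of the copulas

The next lemma approximates the discordance function of an ordinal sum (Nelsen, 2006) by that of a frailty copula.

**Lemma 2.** *Let $1=b_0>b_1>\cdots$ end at zero or converge to zero, and put $d_i=b_i-b_{i+1}$. Let $\psi_i$ be frailty generators with discordance functions $D_i$, and define*

$$D^\circ(p)=d_iD_i\{(p-b_{i+1})/d_i\},\qquad p\in[b_{i+1},b_i].$$

*Given $\epsilon_0\ge\epsilon_1\ge\dots>0$, there are $\lambda_0=1$ and $\lambda_1,\lambda_2,\ldots>0$ such that the copula generated by $\psi(y)=\sum_id_i\psi_i(\lambda_iy)$ satisfies $|D_C-D^\circ|\le8\epsilon_i$ on $[b_{i+1},b_i]$ for every $i$.*

*Proof.* Set $y_0=\infty$. For $i\ge1$, first choose $0<y_i<y_{i-1}$ with $\psi_l(2\lambda_ly_i)\ge1-\epsilon_i$ for all $l<i$. Then choose $\lambda_i$ with $\psi_i(\lambda_iy_i)\le\epsilon_i$. If $i$ is the last index, set $y_{i+1}=0$.

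Let $y\in[y_{i+1},y_i]$. At both $y$ and $2y$, the components with $l<i$ are within $\epsilon_i$ of 1, and those with $l>i$ are within $\epsilon_i$ of 0. Hence $p=1-\psi(y)$ is within $\epsilon_i$ of $p^\circ=b_i-d_i\psi_i(\lambda_iy)$. Likewise, $D_C(p)=2\{\psi(y)-\psi(2y)\}$ is within $2\epsilon_i$ of $D^\circ(p^\circ)$. Since $D^\circ$ is 2-Lipschitz, $|D_C(p)-D^\circ(p)|\le4\epsilon_i$.

Finally, $1-\psi(y_i)\ge b_i-\epsilon_i$ and $1-\psi(y_{i+1})\le b_{i+1}+\epsilon_i$. Every point of $[b_{i+1},b_i]$ is therefore within $\epsilon_i$ of such a $p$, and the Lipschitz property completes the proof. ∎

For part (i), let $\psi_0$ generate $C_0$ and put $\epsilon_0=1$. For $i\ge1$ and $j=j_0+i-1$, take

$$b_i=a_j,\qquad \psi_i(y)=(1+y)^{-\kappa_j},\qquad \epsilon_i=h_j^3/8.$$

The resulting copula lies in $\mathcal C(j_0)$, and $\|\psi-\psi_0\|_\infty\le a_{j_0}$. Because $C_0$ is 1-Lipschitz in each argument,

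$$|C\{\psi(y),\psi(y')\}-C_0\{\psi(y),\psi(y')\}|\le|\psi(y+y')-\psi_0(y+y')|+2a_{j_0}\le3a_{j_0}.\qquad∎$$

#### C.2 Shape of the teeth

For $\kappa\le1$, the Clayton diagonal

$$C_{1,\kappa}(w,w)=2^{-\kappa}w(1-w^{1/\kappa}/2)^{-\kappa}$$

lies between $2^{-\kappa}w$ and $2^{-\kappa}w+w^{1/\kappa}$. Call the positions $w\le1-1/\log j$ the *linear part* of tooth $j$. There $w^{1/\kappa_j}\le\exp\{-(\log j)^2\}$. Consequently, for large $j$, and for $D=D^*$ or $D=D_C$ with $C\in\mathcal C(j_0)$,

$$D\le2s_jh_j\ \text{ on tooth }j,\qquad |D(p)-s_j(a_j-p)|\le2h_j^3\ \text{ on its linear part}.\tag{C.1}$$

Regarded as a function of real $j$, the sequence $a_j$ has derivative $-h(a_j)$. So $h_j=h(p)$ for some $p$ in tooth $j$. As $p\to0$, with $x=\log(1/p)$, we have $h(p)=o(p^k)$ for every $k$, and $(\log h)'(p)=O(x/p)$. Thus all teeth within distance $p^2$ of $p$ satisfy

$$h_j\sim h(p),\qquad \log j\sim x^2,\qquad s_j\sim s(p):=(2\log2)x^{-6}.\tag{C.2}$$

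#### C.3 Locating the teeth

If $W$ is a sum of independent Bernoulli variables, Chernoff's bound gives

$$\mathrm{pr}\{|W^{1/2}-(EW)^{1/2}|>y\}\le2e^{-y^2}.$$

Apply this with $y=\log n$ to the counts $N_B=\sum_B1$. Apply it also, conditionally on genotypes and visits, to $\sum_BX_i$ and $\sum_BY_i$. For large $n$, all these deviations are at most $\log n$, for all $B\in\mathcal B$ and both $z$, on an event $\mathcal E$ of probability at least $1-n^{-2}$.

On $\mathcal E$, the truth is feasible with slack, so $\hat p_z$ exists. Write $(f,\tilde C)$ for the selected pair and $p=p_z$. For every $B\in\mathcal B$,

$$\Big|\big\{\textstyle\sum_Bf(v_i)\big\}^{1/2}-\big\{\sum_Bp(v_i)\big\}^{1/2}\Big|\le3\log n,\tag{C.3}$$

and the same holds for $D_{\tilde C}\circ f$ and $D_C\circ p$. By Condition 4, we also have $N_B\ge cn|B|$ for $B\subset[0,t_1]$ whenever $n|B|\ge(\log n)^3$.

**Lemma 3.** *There is a constant $t_0>0$ such that, for large $n$ and on $\mathcal E$,*

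$$|\hat p_z(t)-p_z(t)|<\eta\,h\{p_z(t)\}\qquad(t_n\le t\le2t_0,\ z=0,1).$$

*Proof.* Fix $t_0\le t_1/2$ small enough that the approximations from (C.1) and (C.2) used below hold up to time $2t_0$. This choice does not depend on $n$. Put $e=f-p$.

First consider $t\in[t_0,2t_0]$, where the asserted bound is at least a positive constant. If it failed, $e$ would have one sign and be bounded away from zero on a grid interval $B\subset[0,2t_0]$ of length at least $c$. The left side of (C.3) would then be at least $cn^{1/2}$, which is impossible.

Suppose the bound fails somewhere in $[t_n,t_0]$, and let $t^*$ be the largest such time. Write $h=h\{p(t^*)\}$ and $s=s\{p(t^*)\}$. Then $h\ge h_*$, and hence $s\ge c(\log n)^{-3}$. By continuity $|e(t^*)|=\eta h$. By maximality of $t^*$, we have $|e|\le2\eta h$ on $[t^*,t^*+h^{1/q}]$.

The function $y\mapsto e(t^*+yh^{1/q})/h$ on $[0,1]$ is bounded by 1 and has Hölder seminorm of order $q$ at most $2M_1$. By the interpolation inequality for derivatives, it has a bounded Lipschitz constant. So, for a constant $c_1>0$ not depending on $t_0$,

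$$\eta h/2\le|e|\le2\eta h\qquad\text{on }J=[t^*,t^*+c_1h^{1/q}].$$

Both $p$ and $f$ have slopes in $[1/M_1,M_1]$. The times in $J$ at which either lies outside a linear part therefore have measure at most $A(|J|+h)/\{\log p(t^*)\}^2$. Since $|J|\ge c_1h$, this is at most $|J|/10$.

Put $\gamma=\eta sh/40$. At all other times in $J$,

$$|D^*(f)-D^*(p)|\ge10\gamma.\tag{C.4}$$

If $f$ and $p$ lie in the same tooth, this follows from (C.1) and $|e|\ge\eta h/2$. Otherwise they lie in adjacent teeth, at positions at most $3\eta$ and at least $1-3\eta$. In that case (C.1) gives a difference of at least $sh/2$.

Cover at least nine tenths of $J$ by nonoverlapping grid subintervals whose lengths are of order $\gamma^{1/q}$. Take them short enough that, on each, $f$ and $p$ are within $\gamma/2$ of polynomials $P_1$ and $P_2$ of degree less than $q$ with grid coefficients. Taylor's theorem allows this because $\gamma\ge1/n$.

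On one subinterval $J'$, inequality (C.4) holds on at least half of $J'$. It therefore holds with a fixed sign on at least a quarter of $J'$. Suppose the sign is positive; the other case is symmetric. Choose a grid point $y\in[4\gamma,5\gamma]$ and set

$$B=\{t\in J':D^*(P_1)-D^*(P_2)>y\}\in\mathcal B.$$

Since $D^*$ is 2-Lipschitz, replacing $(f,p)$ by $(P_1,P_2)$ changes the difference by at most $2\gamma$. Thus $|B|\ge|J'|/4$, and $D^*(f)-D^*(p)\ge2\gamma$ on $B$. By the definition of $\mathcal C(j_0)$, we get $D_{\tilde C}(f)-D_C(p)\ge\gamma$ on $B$. By (C.1), both terms are at most $A\gamma$.

The left side of the discordance version of (C.3) is therefore at least

$$c(N_B\gamma)^{1/2}\ge c(n\gamma^{1+1/q})^{1/2}\ge c(\log n)^{3/2},$$

because $\gamma\ge cn^{-q/(q+1)}(\log n)^3$. This is a contradiction for large $n$. ∎

#### C.4 The risk bound

Condition on a first half of the sample for which $\mathcal E$ holds. Put $x_n=\log(M_1/t_n)$, so that $x_n\le(\log n)^{1/2}$. On $[t_n,2t_n]$, all the curves lie in $[t_n/M_1,2M_1t_n]$. The teeth they meet have slopes $s_j\ge c(\log n)^{-3}$ and widths at most

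$$\bar h=2h(2M_1t_n)\le h_*e^{Ax_n}.$$

Each genotype removes from $[t_n,2t_n]$ a set of measure at most $4\eta M_1(M_1t_n+2\bar h)\le t_n/8$. Hence $|\mathcal T|\ge t_n/2$. Except with probability $O(n^{-2})$, both groups in step 2 contain at least $cnt_n$ subjects.

For $t\in\mathcal T$, Lemma 3 and (C.2) place $p_z(t)$ in the linear part of the tooth containing $\hat p_z(t)$. By (C.1), the variable $a_j-Y_i/s_j$ has conditional mean $p_z(t)+O(h_j^3/s_j)$ and conditional variance at most $2h_j/s_j$. Near zero, $|g'(p)|\le A/p$ and $|g''(p)|\le A/p^2$. Taylor expansion gives

$$E(Q_i\mid v_i=t,Z_i=z)=\beta z+r(t)+O(\bar h^2/t_n^2),$$

where $r=g(p_0)-g(\hat p_0)$ satisfies $|r|\le A\bar h/t_n$.

By Condition 2, the retained visit times have the same distribution in both groups. The mean of $r$ therefore cancels in $\hat\beta_n$. Within either group, $\mathrm{var}(Q_i)\le A\bar h(\log n)^3/t_n^2$. It follows that

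$$E|\hat\beta_n-\beta|\le A\Big\{\frac{\bar h(\log n)^3}{nt_n^3}\Big\}^{1/2}+\frac{A\bar h^2}{t_n^2}+\frac A{n^2}.$$

Now $(h_*/n)^{1/2}=\rho_n(\log n)^3$ and $h_*^2\le\rho_n(\log n)^{12}$. Both $1/t_n$ and $\bar h/h_*$ are at most $\exp\{A(\log n)^{1/2}\}$. This proves part (ii). ∎

### Appendix D. Proof of Theorem 3

Let $h=1/\lfloor n^{q/(q+1)}/A_1\rfloor$. We will first fix a small constant $\zeta$ and then a large constant $A_1\ge1$. Until they are fixed, $A$ and $c$ depend on neither.

Apply Lemma 2 with $1/h$ intervals of equal length and $\psi_i(y)=e^{-y}$. This gives a frailty copula $C_n$ whose discordance function is within $n^{-2}$ of

$$D^\circ(p)=2hw(1-w),\qquad w=p/h-\lfloor p/h\rfloor.$$

Our test uses only $(Z_i,v_i,Y_i)$. Replacing $D_{C_n}$ by $D^\circ$ changes the law of these data by at most $1/n$ in total variation, so we work with $D^\circ$.

**Step 1: estimating $r=D^\circ\circ p_0$.** We use the minimum distance method of Yatracos (1985). A Hölder ball of order $q$ on $[0,1]$ has supremum-norm entropy at most $A\epsilon^{-1/q}$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\{D^\circ\circ f:f\in\mathcal P\}$ has a $\zeta^3h$-net $r_1,\dots,r_N$ with $\log N\le A(\zeta^3h)^{-1/q}$.

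Consider the sets $B=\{t\le t_1:r_k(t)>r_l(t)\}$. Let $W(a,B)$ be the first-half average of

$$1(Z_i=0,v_i\in B)\{Y_i-r_a(v_i)\}.$$

Its mean is $\int_B(r-r_a)\,d\nu$, where $\nu(B)=\mathrm{pr}(Z=0,V_1\in B)$. The summands are bounded by 1 and have second moment at most $h$. By Bernstein's inequality, all these averages are within $\zeta^3h$ of their means, except with probability $2N^3\exp(-c\zeta^6nh)$. This tends to zero if $A_1$ is large enough for the given $\zeta$.

Let $\hat r$ be the $r_a$ minimizing $\max_B|W(a,B)|$, and let $r_*$ be a net point within $\zeta^3h$ of $r$. On the event above, $|\int_B(\hat r-r_*)\,d\nu|\le4\zeta^3h$ for all $B$. Using the two sets on which $\hat r-r_*$ is positive or negative, together with Condition 4, we obtain

$$\int_0^{t_1}|\hat r-r|\,dt\le A\zeta^3h.\tag{D.1}$$

**Step 2: estimating the direction of change.** On $J=[t_1/4,t_1/2]$ put

$$\hat\sigma(t)=\mathrm{sign}\{\hat r(t+\zeta h)-\hat r(t)\},$$

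and put $\hat\sigma=0$ elsewhere. Outside a subset of $J$ of measure $A\zeta$, the value $p_0(t)$ is farther than $2M_1\zeta h$ from $(h/2)\mathbb Z$. At such times, $r(t+\zeta h)-r(t)$ has the sign of $(D^\circ)'\{p_0(t)\}$ and absolute value at least $4\zeta^2h$. By (D.1) and Markov's inequality, $\hat\sigma$ has this sign outside a set of measure $A\zeta$.

For $0<|\beta|\le\rho_n\log n=o(h)$, we have $c\le(p_1-p_0)/\beta\le A$ on $J$. Consider the function

$$\hat\sigma\,\{D^\circ(p_1)-D^\circ(p_0)\}/\beta.$$

It is bounded by $A$ in absolute value, and it is nonnegative outside a set of measure $A\zeta$. For small $\zeta$ it exceeds $c$ on a quarter of $J$, because $|(D^\circ)'(p_0)|\ge c$ on half of $J$. Fix $\zeta$ so that its integral against the law of $V_1$ is at least a constant $c_2>0$. Then fix $A_1$ as in Step 1.

**Step 3: the test.** Let $W_n$ be the difference between the second-half averages of $\hat\sigma(v_i)Y_i$ for genotypes 1 and 0. Condition on the first half and on the genotypes. With probability tending to one, (D.1) holds and both groups have size at least $cn$.

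In that case $W_n$ has variance at most $Ah/n\le A\rho_n^2$. Its mean is zero when $\beta=0$, and at least $c_2|\beta|$ in absolute value when $0<|\beta|\le\rho_n\log n$. Reject when $|W_n|>c_2A_2\rho_n/2$. By Chebyshev's inequality, the error probabilities at $\beta=0$ and at $A_2\rho_n\le|\beta|\le\rho_n\log n$ are at most $A/A_2^2+o(1)$. Take $A_2$ large. ∎

### Appendix E. Proof of Proposition 1

**Part (a).** The data depend on $G$ only over a bounded interval. We may therefore alter $G$ smoothly so that $G(x)=x$ for large $x$. Then $k(\varepsilon)=e^\varepsilon G'(e^\varepsilon)/G(e^\varepsilon)$ is bounded above and away from zero, and has a bounded derivative.

Let $(U_1,U_2)\sim C_{\alpha,\kappa}$, and put $E_j=-\log U_j$ and $\varepsilon_j=\log G^{-1}(E_j)$. The data are a function of $Z$, the visits and $(\varepsilon_1-\beta Z,\varepsilon_2-\beta Z)$. It suffices to bound, uniformly in $(\alpha,\kappa)$, the Fisher information for a common translation of $(\varepsilon_1,\varepsilon_2)$.

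Define

$$y_j=\log(e^{E_j/\kappa}-1),\qquad r=(e^{y_1/\alpha}+e^{y_2/\alpha})^\alpha,\qquad x=\log r,\qquad d=(y_1-y_2)/\alpha.$$

The survival function of $(y_1,y_2)$ is $(1+r)^{-\kappa}$. Differentiation gives the density $\alpha^{-1}f_1(x)f_2(d)$, where

$$f_1(x)=\kappa r(1+r)^{-\kappa-2}\{1-\alpha+(1+\alpha\kappa)r\},\qquad f_2(d)=e^d/(1+e^d)^2.$$

The map $(y_1,y_2)\mapsto(x,d)$ has absolute Jacobian $1/\alpha$, so $d$ is standard logistic. Moreover, $|(\log f_2)'|\le1$ and $|(\log f_1)'|\le(2+\kappa r)/(1+r)$.

Let $v(y)=(1+e^{-y})\log(1+e^y)$, which satisfies $0<v'<1$. Then $dy_j/d\varepsilon_j=v(y_j)k(\varepsilon_j)=:\tilde v(y_j)$, and $|\tilde v'|\le A$. The derivatives $w_j=\partial x/\partial y_j$ are positive and sum to one. Up to sign, the translation score is

$$\sum_j\tilde v'(y_j)+(\log f_1)'(x)\sum_jw_j\tilde v(y_j)+(\log f_2)'(d)\,\frac{\tilde v(y_1)-\tilde v(y_2)}{\alpha}.$$

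The first term is bounded, and the last is at most $A|d|$ in absolute value. Since $y_j\le x$ and $1+r\le(1+e^{y_1})(1+e^{y_2})$, the middle term is at most

$$A\,\frac{\log(1+r)}r(2+\kappa r)\le A(2+E_1+E_2)$$

in absolute value. Each $E_j$ is standard exponential, so the score has a uniformly bounded second moment.

**Part (b).** Given $Z$, the $2K$ survival thresholds under $\beta_0$ have a bounded joint density. Changing to $\beta_1$ moves each by at most $\delta=A\Delta$. The probability of any status pattern is monotone and 1-Lipschitz in each threshold separately.

Move the thresholds one at a time. By the triangle inequality and reflection, it suffices to consider a nondecreasing 1-Lipschitz function $f:\mathbb R\to[0,1]$. Put $f_\pm(x)=f(x\pm\delta)$. Since $f_+-f_-\le\min(2\delta,f_+)$,

$$(f_+^{1/2}-f_-^{1/2})^2\le\frac{4\delta(f_+-f_-)}{f_++2\delta}\le4\delta\log\frac{f_++2\delta}{f_-+2\delta}.$$

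The integral of the right side telescopes and is at most $8\delta^2\log\{1+1/(2\delta)\}$. Summing over the finitely many patterns and thresholds proves the claim. ∎
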